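# LINEAR ESTIMATORS FOR ARBITRARY INVERSE PROBLEMS ON LAGUERRE AND HERMITE BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. sample with density $f$ is observed through a known Markov kernel, on which nothing is assumed. The density lies in a Sobolev-Laguerre or Sobolev-Hermite ball of regularity $s$. Put $s_*=1$ in the first case and $s_*=1/2$ in the second. For $s>s_*$, every kernel and every quadratic loss, we determine up to constants the smallest maximal risk of a linear estimator, that is, of an empirical mean. We prove that no estimator improves on it by more than a factor $C\log n$. This is sharp: over all kernels and losses, the largest ratio of the linear to the unrestricted minimax risk has order $\log n$ if $s>s_*$ and order $n$ if $s\le s_*$. For the $\mathbb L^2$-loss and $s>s_*$, the factor $\log n$ also pays for adaptation to $s$, given a bound on the Sobolev norm. Lastly, we find the minimax rates on Sobolev-Laguerre balls when multiplicative censoring is combined with Gamma noise of integer shape.

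**Keywords.** Adaptive estimation. Inverse problem. Linear estimator. Markov kernel. Minimax risk.

**MSC2020.** 62G07, 62C20.

## 1. Introduction

The purpose of this paper is to decide when empirical means are optimal in inverse problems on the half-line or the line, and to do so for all such problems at once.

Let $X_1,\dots,X_n$ be i.i.d. with unknown density $f$. Comte and Genon-Catalot (2018) estimate $f$ from $X_iU_i$, with $U_i$ uniform on $[0,1]$, or from $X_i+\Sigma_i$, with $\Sigma_i$ a noise of known law. In each model they find functions of the observation whose means give, exactly or approximately, the Laguerre or Hermite coefficients of $f$. For a fixed dimension, their estimators have the form
$$\frac1n\sum_{i=1}^nT(Y_i),\tag{1}$$
where the $Y_i$'s are the observations and $T$ is function-valued. We call such estimators *linear*. Kernel and Fourier deconvolution estimators are linear too, as is the Laguerre estimator of Mabon (2017). Each of these constructions needs its own inversion formula. Optimality is also studied model by model; see Belomestny *et al.* (2016) and its correction for multiplicative censoring.

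Here, given $X_i=x$, the observation $Y_i$ has law $K(x,\cdot)$, where $K$ is an arbitrary known Markov kernel. This covers additive and multiplicative noises of any law, mixed Poisson counts, current status data and their compositions. Let $R_n$ be the minimax quadratic risk over the densities of a Sobolev-Laguerre or Sobolev-Hermite ball, and $R_n^{\rm lin}$ the minimax risk among linear estimators. Our main result is that
$$R_n\le R_n^{\rm lin}\le C\,R_n\log n\qquad\text{if } s>1\text{ (Laguerre) or } s>1/2\text{ (Hermite)},\tag{2}$$
where $C$ depends neither on $K$ nor on the quadratic loss. In this range, $R_n^{\rm lin}$ is given up to constants by a formula involving only the Fisher information of one observation. Neither the logarithm nor the thresholds in (2) can be improved.

The optimality of linear estimators on ellipsoids goes back to Pinsker (1980), Efromovich and Pinsker (1982) and Donoho *et al.* (1990). Its classical extensions to inverse problems, such as Johnstone and Silverman (1990), use ellipsoids aligned with a singular value decomposition. Two lines of work avoid this restriction and are closest to ours. The first concerns one real linear functional, for which linear estimators are minimax up to a constant over convex classes (Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)). The second is due to Juditsky and Nemirovski (2018a,b), who recover a whole vector observed through an arbitrary matrix. They prove that linear estimators are optimal up to logarithms when the noise is Gaussian and the signal set belongs to a large family of symmetric sets. We borrow their plan of dualizing the linear problem and turning the dual solution into a prior.

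Two difficulties are specific to densities on an unbounded set. The noise level depends on $f$, and the prior must respect the constraint $f\ge0$ although $f$ is not bounded below. We handle both through the positivity of the Laguerre and Hermite heat kernels, which places any family of perturbations under a nonnegative function with the same Sobolev norm. To our knowledge, (2) and its sharpness are new.

Section 2 presents the spaces and the model. Section 3 contains the main theorem and an adaptive procedure, and Section 4 shows that the theorem is sharp. Section 5 treats the two combined models proposed in the conclusion of Comte and Genon-Catalot (2018). Section 6 gives some remarks. Proofs are in Section 7, and the classical tools that they use are recalled in the Appendix.

## 2. About the bases, the spaces and the model

### 2.1. Laguerre and Hermite bases

Let $L_j$ and $H_j$ be the Laguerre and Hermite polynomials. The functions
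$$\varphi_j(x)=\sqrt2L_j(2x)e^{-x},\qquad h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2},\qquad j\ge0,$$
form orthonormal bases of $\mathbb L^2(\mathbb R^+)$ and $\mathbb L^2(\mathbb R)$, and are bounded by $\sqrt2$. We write $\psi_j$ for either basis, $\|\cdot\|$ for the $\mathbb L^2$-norm and $a_j(v)=\int v\psi_j$. The orthogonal projection on $S_m={\rm span}(\psi_0,\dots,\psi_{m-1})$ is $\Pi_m$. We set $s_*=1$ in the Laguerre case and $s_*=1/2$ in the Hermite case.

### 2.2. Sobolev-Laguerre and Sobolev-Hermite balls

For $s>0$, the space $W^s$ (Bongioanni and Torrea (2006, 2009)) is defined by the norm
$$\|v\|_s^2=\sum_{j\ge0}(j+1)^sa_j^2(v).$$
For $D>0$, we consider the densities in the balls used by Comte and Genon-Catalot (2018):
$$\mathcal F=\mathcal F(s,D)=\Big\{f\in W^s:\ f\ge0,\ \int f=1,\ \sum_{j\ge1}j^sa_j^2(f)\le D\Big\}.$$
On $\mathcal F$ we have $\|f\|_s^2\le2+2^sD$. The positive density $f_*=\psi_0/\int\psi_0$ belongs to every $\mathcal F(s,D)$, and $\|f_*\|_s\le1$. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $s$ and $D$.

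**Lemma 2.1.** *If $s>s_*$, there is $C_1=C_1(s)$ such that, for all $v\in W^s$ and $m\ge1$,*
$$\|v\|_{\mathbb L^1}\le C_1\|v\|_s,\qquad\|v-\Pi_mv\|_{\mathbb L^1}\le C_1m^{-(s-s_*)/2}\|v\|_s.$$

**Lemma 2.2.** *For $s>0$ and $v_1,\dots,v_d\in W^s$, there is $G\in W^s$ such that*
$$\Big(\sum_iv_i^2\Big)^{1/2}\le G\quad\text{a.e.},\qquad\|G\|_s^2=\sum_i\|v_i\|_s^2.$$

We call $G$ the *envelope* of the family.

### 2.3. The model

Let $K$ be a Markov kernel with values in any measurable space. For integrable $v$, put $P_v=\int K(x,\cdot)v(x)dx$ and $P_vT=\int T\,dP_v$. The observations $Y_1,\dots,Y_n$ are i.i.d. with law $P_f$.

We estimate $Af$, where $A$ is a bounded linear map from $W^s$ to a separable Hilbert space $\mathbb H$. The norm of $\mathbb H$, like Euclidean norms, is written $|\cdot|$. The *$\mathbb L^2$-loss* is the case $Af=f$, $\mathbb H=\mathbb L^2$. Set
$$R_n=\inf_{\hat A}\sup_{f\in\mathcal F}\mathbb E|\hat A-Af|^2,$$
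and define $R_n^{\rm lin}$ by restricting the infimum to the estimators (1), with $T$ measurable and $\mathbb H$-valued.

For integrable $F\ge0$, the Fisher information at $F$ in the direction $v$ is
$$\chi_F^2(v)=\int\Big(\frac{dP_v}{dP_F}\Big)^2dP_F,$$
with value $+\infty$ if $P_v\not\ll P_F$. It follows from the definition that
$$F'\ge\beta F\ \Rightarrow\ \chi^2_{F'}\le\chi^2_F/\beta,\qquad\qquad|v|\le F\ \Rightarrow\ \chi_F^2(v)\le\|v\|_{\mathbb L^1}.\tag{3}$$

## 3. Linear estimators when the kernel is arbitrary

Throughout this section, $s>s_*$.

### 3.1. Risk bound

Let $B_0=\{v:\|v\|_s\le1,\int v=0\}$ and $B_+=\{F:\|F\|_s\le1,F\ge0\}$. Define
$$V(T)=\sup_{F\in B_+}P_F|T|^2,\qquad b(T)=\sup_{v\in B_0}|P_vT-Av|.$$
We only consider functions $T$ with $V(T)<\infty$, for which $P_vT$ exists by Lemma 2.2. For $t\ge1$, set
$$\Psi(T,t)=b^2(T)+\frac{V(T)}t,\qquad\Psi(t)=\inf_T\Psi(T,t).$$
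The criterion is convex in $T$ and does not involve $D$. With $T$ we associate the linear estimator
$$\hat A_T=Af_*+\frac1n\sum_{i=1}^n\big(T(Y_i)-P_{f_*}T\big).\tag{4}$$
Its bias is $P_{f-f_*}T-A(f-f_*)$. Hence, for a density with $\|f\|_s\le L$,
$$\mathbb E|\hat A_T-Af|^2\le(L+1)^2b^2(T)+\frac{L\,V(T)}n.\tag{5}$$

### 3.2. Optimality

A finite family $v_1,\dots,v_d\in W^s$ with zero integrals is called *$t$-admissible* if, for some $F\in B_+$,
$$\sum_i\|v_i\|_s^2\le1\qquad\text{and}\qquad\chi_F^2\Big(\sum_iu_iv_i\Big)\le\frac{|u|^2}t\quad\text{for all }u\in\mathbb R^d.$$
Thus its Fisher information matrix is at most $1/t$ times the identity. Put
$$\Phi(t)=\sup\Big\{\sum_i|Av_i|^2:\ (v_i)\text{ is }t\text{-admissible}\Big\}.$$
Families with one element give a modulus of continuity of the kind used by Donoho and Liu (1991) and Polyanskiy and Wu (2019).

**Theorem 3.1.** *Let $s>s_*$ and $D>0$. There are $c,C>0$, depending only on $s$ and $D$, such that for every kernel $K$, every $A$, all $t\ge1$ and all $n\ge3$:*

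1. $\Phi(t)/2\le\Psi(t)\le66\,\Phi(t)$;
2. $c\,\Phi(n)\le R_n^{\rm lin}\le C\,\Psi(n)$;
3. $R_n\ge c\,\Psi(n/\log n)/\log n$.

*Consequently, after changing the constants,*
$$c\,\frac{\Phi(n)}{\log n}\le R_n\le R_n^{\rm lin}\le C\,\Phi(n).$$

No inversion formula, moment condition or identifiability is assumed. In particular, when $s>s_*$, a lower bound proved only for linear estimators holds for all estimators, up to a factor $C\log n$.

**Remark 3.1.** For the $\mathbb L^2$-loss, projecting (4) on $S_m$ adds at most $Dm^{-s}$ to its risk. The order $\Phi(n)$ is therefore reached by a series estimator $\sum_{j<m}\hat a_j\psi_j$ whose coefficients are empirical means. These coefficients need not be unbiased.

### 3.3. Adaptive estimation

Consider the $\mathbb L^2$-loss, and write $\Psi_s$ to show the dependence on $s$. We combine the median device of Nemirovski and Yudin (1983) with the rule of Lepski (1990).

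Fix $L\ge1$ and $n\ge100$, and put $t=n/\log n$. Let $\mathcal S_0=(s_*,\infty)$ and $T_0=0$. For $1\le l\le\lceil\log_2n\rceil$, let $\mathcal S_l=\{s>s_*:\Psi_s(t)<2^{-l}\}$, and keep the levels for which this set is not empty. We show in Section 7.4 that there is a single $T_l$ with $\Psi_s(T_l,t)\le2^{-l}$ for all $s\in\mathcal S_l$.

Form $k=\lceil16\log n\rceil$ disjoint blocks of $\lfloor n/k\rfloor$ observations, and compute (4) with $T_l$ on each block. Among these $k$ estimators, let $\hat f_l$ be the one at the centre of the smallest ball containing more than half of them. With $\rho_l=12L2^{-l/2}$, set
$$\hat l=\max\{l:\|\hat f_l-\hat f_{l'}\|\le6\rho_{l'}\text{ for all }l'\le l\}.$$
Finally, let $\tilde f$ be the projection of $\hat f_{\hat l}$ on $\{v:\|v\|\le L\}$.

**Theorem 3.2.** *There is a numerical constant $C_0$ such that, for every $K$, every $s>s_*$ and every density with $\|f\|_s\le L$,*
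$$\mathbb E\|\tilde f-f\|^2\le C_0L^2\big(\Psi_s(n/\log n)+1/n\big).$$
*Hence, for all $s>s_*$ and $D>0$ with $2+2^sD\le L^2$, the maximal risk of $\tilde f$ over $\mathcal F(s,D)$ is at most $C(s,D)L^2R_n\log n$.*

A single logarithm thus covers both linearity and adaptation.

## 4. The price of linearity

Define
$$\varrho_n=\sup_{K,A}R_n^{\rm lin}/R_n,$$
where $K$ ranges over all kernels and $A$ over all maps which are not constant on $\mathcal F$. The supremum is taken for each $n$ separately.

**Theorem 4.1.** *For all $s,D>0$ and $n\ge3$, with constants depending only on $s$ and $D$,*
$$\varrho_n\asymp\log n\quad\text{if }s>s_*,\qquad\qquad\varrho_n\asymp n\quad\text{if }s\le s_*.$$

The transition is already visible for the $\mathbb L^2$-loss.

**Proposition 4.1.** *Let $s>s_*$. For each large $n$, there is a kernel for which $R_n^{\rm lin}\ge cR_n\log n$ under the $\mathbb L^2$-loss.*

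**Proposition 4.2.** *Let $0<s\le s_*$. There is a kernel, not depending on $n$, such that under the $\mathbb L^2$-loss and for all large $n$,*
$$R_n\le C\Big(\frac{\log n}n\Big)^{2s/(2s+6)},\qquad R_n^{\rm lin}\ge c\,n^{-2s/(2s+7)}.$$

When $s\le s_*$, a density of $\mathcal F$ can put a fixed mass arbitrarily far away. The class then contains an infinite simplex, and linear estimators can fail as they do on $\ell^1$-balls (Donoho and Johnstone (1994)). When $s>s_*$, Lemma 2.1 excludes this, but a nonlinear estimator can still gain a logarithm by using the positivity of $f$ in the tail.

## 5. Projection estimators of $f$ when censoring and noise are combined

Consider the Laguerre case and the $\mathbb L^2$-loss. Let $U_i$ be uniform on $[0,1]$, and let $\Sigma_i$ be Gamma distributed with integer shape $r\ge1$ and rate $\lambda$, all variables being independent. We observe either
$$\text{(a)}\quad Y_i=X_iU_i+\Sigma_i\qquad\text{or}\qquad\text{(b)}\quad Y_i=(X_i+\Sigma_i)U_i.$$
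With $\partial=d/dx$, set
$$\mathcal Dv=(1-\partial/\lambda)^r\partial(xv)\ \text{ in (a)},\qquad\mathcal Dv=\partial\big(x(1-\partial/\lambda)^rv\big)\ \text{ in (b)},$$
and
$$\hat f_m=\sum_{j<m}\Big(\frac1n\sum_{i=1}^n\mathcal D\varphi_j(Y_i)\Big)\varphi_j.$$
Upper bounds for Laguerre estimators in these models were considered in the preprint Comte and Genon-Catalot (2017). Here the hard perturbations can be taken with disjoint supports. A direct argument then gives the exact order, with no logarithm and no threshold.

**Theorem 5.1.** *Let $s,D>0$. Put $\gamma=r+3/2$ in model (a) and $\gamma=\max(r+3/2,2r)$ in model (b). As $n\to\infty$,*
$$R_n\asymp R_n^{\rm lin}\asymp n^{-s/(s+\gamma)},$$
*with constants depending on $s,D,r,\lambda$. The rate is reached by $\hat f_m$ with $m=\lceil n^{1/(s+\gamma)}\rceil$.*

The order of the two operations thus has no effect on the rate for exponential noise, and changes it as soon as $r\ge2$.

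## 6. Extensions and concluding remarks

The method also applies to exponentially decreasing coefficients. Fix $0<\rho<1$, and replace the weights $(j+1)^s$ and $j^s$ of Section 2.2 by $\rho^{-2j}$. Lemma 2.2 then follows directly from (8) below, and the approximation error in Lemma 2.1 becomes $C\rho^{m/2}$. In Section 7.3 one has $M=O(\log 2t)$, and Step 4 can be run with $t=n$ and $\ell^2=C\log\log n$. This gives $R_n^{\rm lin}\le C(\rho,D)R_n\log\log n$ for all $K$ and $A$.

Some questions remain. The kernel of Proposition 4.1 depends on $n$, and we do not know whether the logarithm can occur for a fixed additive noise. For $s\le s_*$, we have not determined the exact worst ratio under the $\mathbb L^2$-loss alone. We also make no claim about the cost of minimizing $\Psi(T,t)$ numerically.

## 7. Proofs

### 7.1. Formulae for Laguerre and Hermite functions

The following identities are classical; see Thangavelu (1993) and Section 7 of Comte and Genon-Catalot (2018). The recurrences
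$$x\varphi_j=-\tfrac{j+1}2\varphi_{j+1}+(j+\tfrac12)\varphi_j-\tfrac j2\varphi_{j-1},\qquad xh_j=\sqrt{\tfrac{j+1}2}\,h_{j+1}+\sqrt{\tfrac j2}\,h_{j-1}$$
give $\|xv\|_a\le C_a\|v\|_{a+2s_*}$ for $a\ge0$. Hence, for integers $l\ge 1$,
$$\|x^lv\|\le C_l\|v\|_{2ls_*},\qquad v\in\textstyle\bigcup_mS_m.\tag{6}$$
We have $\Lambda\psi_j=(j+1)\psi_j$, where $2\Lambda v=v-(xv')'+xv$ in the Laguerre case and $2\Lambda v=v-v''+x^2v$ in the Hermite case. For $v\in C_c^\infty(0,\infty)$, integration by parts gives $\|v\|_{2l}=\|\Lambda^lv\|$. For an integer $l\ge s/2$, Hölder's inequality then shows that
$$\|v\|\le a,\quad\|\Lambda^lv\|\le a\mu^l\qquad\Longrightarrow\qquad\|v\|_s\le a\mu^{s/2}.\tag{7}$$
For $0<\rho<1$, the Hardy-Hille and Mehler formulae state that $\sum_j\rho^j\psi_j(x)\psi_j(y)$ equals, respectively,
$$\frac2{1-\rho}e^{-\frac{1+\rho}{1-\rho}(x+y)}I_0\Big(\frac{4\sqrt{\rho xy}}{1-\rho}\Big)\quad\text{and}\quad\frac1{\sqrt{\pi(1-\rho^2)}}\exp\frac{4\rho xy-(1+\rho^2)(x^2+y^2)}{2(1-\rho^2)}.\tag{8}$$
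Here $I_0$ is the modified Bessel function, so both kernels are positive.

From now on, $\sigma=s/s_*$ and $\theta\in C_c^\infty(0,1)$ is a fixed density.

**Lemma 7.1.** *For $s>0$, integers $N\ge1$, $q\in\mathbb R^N$ and $v\in W^s$,*
$$\Big\|\sum_{i=N}^{2N-1}q_i\theta(\cdot-i)\Big\|_s\le CN^{\sigma/2}|q|,\qquad\int_N^\infty v^2\le CN^{-\sigma}\|v\|_s^2.$$

*Proof.* The coefficients of the differential operator $\Lambda^l$ are polynomials of degree at most $l/s_*$. So the first bound follows from (7) with $\mu=N^{1/s_*}$. For the second, take $m=\lceil N^{1/s_*}\rceil$ and $l$ with $2ls_*\ge s$. Then $\|v-\Pi_mv\|\le m^{-s/2}\|v\|_s$, and by (6),
$$\|\mathbf 1_{[N,\infty)}\Pi_mv\|\le CN^{-l}m^{ls_*-s/2}\|v\|_s\le Cm^{-s/2}\|v\|_s.\qquad\square$$

Let $\Delta_k=[2^k,2^{k+1})$ and $p_k(v)=\int_{\Delta_k}v$. The density $\theta_k=2^{-k}\sum_{2^k\le i<2^{k+1}}\theta(\cdot-i)$ is supported in $\Delta_k$. By Lemma 7.1,
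$$\|\theta_k\|^2\le C2^{-k},\qquad\sup_k\|\theta_k\|_s\le C\quad\text{if }s\le s_*.\tag{9}$$

### 7.2. Proofs of Lemmas 2.1 and 2.2

For $v\in S_m$, apply the Cauchy-Schwarz inequality with the weight $m^{2s_*}+x^2$, and then (6) with $l=1$. This gives $\|v\|_{\mathbb L^1}\le Cm^{s_*/2}\|v\|$. Hence, for $v\in W^s$,
$$\|v-\Pi_mv\|_{\mathbb L^1}\le\sum_{k\ge0}\|\Pi_{2^{k+1}m}v-\Pi_{2^km}v\|_{\mathbb L^1}\le C\|v\|_s\sum_{k\ge0}(2^km)^{(s_*-s)/2}.$$
This is the second bound of Lemma 2.1, and the first follows from the case $m=1$.

For Lemma 2.2, note that
$$\Lambda^{-s/2}=\frac1{\Gamma(s/2)}\int_0^\infty y^{s/2-1}e^{-y\Lambda}dy$$
is an isometry from $\mathbb L^2$ onto $W^s$, which preserves positivity by (8). Write $v_i=\Lambda^{-s/2}g_i$ and put $G=\Lambda^{-s/2}(\sum_ig_i^2)^{1/2}$. Then $\|G\|_s^2=\sum_i\|v_i\|_s^2$. For each unit vector $u$ we have $\sum_iu_iv_i\le G$ a.e. Take the supremum over a countable dense set of $u$'s. $\square$

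### 7.3. Proof of Theorem 3.1

We begin with two facts valid for all $s>0$. Suppose that $\chi_F^2(\sum_iu_iv_i)\le|u|^2/t$ for all $u$. Then the map $u\mapsto\sum_iu_i\,dP_{v_i}/dP_F$ from $\mathbb R^d$ to $\mathbb L^2(P_F)$ has norm at most $t^{-1/2}$. Applying its adjoint to each coordinate of $T$, we get
$$\sum_i|P_{v_i}T|^2\le P_F|T|^2/t.\tag{10}$$

**Lemma 7.2.** *Let $v_i=\alpha_i\delta_i$, with $\delta_i\in\mathcal F-\mathcal F$ and $\sum_i\alpha_i^2\le1$. If $\chi_f^2(\sum_iu_iv_i)\le a^2|u|^2/n$ for some $f\in\mathcal F$, some $a\ge0$ and all $u$, then $\sum_i|Av_i|^2\le(2+a)^2R_n^{\rm lin}$.*

*Proof.* Suppose that (1) has maximal risk $R<\infty$. Its bias is at most $\sqrt R$ on $\mathcal F$, so $\sum_i|P_{v_i}T-Av_i|^2\le4R$. Its variance at $f$ is at most $R$, and $\int v_i=0$. So (10), applied to $T-P_fT$, gives $\sum_i|P_{v_i}T|^2\le a^2R$. The triangle inequality concludes. $\square$

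Now let $s>s_*$, and put $\beta=\min\{1,1/(2C_1),\sqrt D/4\}$. For $G\ge0$ with $\|G\|_s\le2$, set $f_G=\beta G+(1-\beta\int G)f_*$. By Lemma 2.1, this is a density and $f_G\ge\beta G$. Since $a_j(f_*)=0$ for $j\ge1$,
$$\textstyle\int v=0,\quad|v|\le G,\quad\|v\|_s\le2\qquad\Longrightarrow\qquad f_G+\beta v\in\mathcal F.\tag{11}$$

We shall also *rotate* families, that is, replace $(v_i)$ by $(\sum_kO_{ik}v_k)$ with $O$ an orthogonal matrix. This preserves admissibility and the quantities $\sum_iv_i^2$, $\sum_i\|v_i\|_s^2$ and $\sum_i|Av_i|^2$.

**Step 1: $\Phi\le2\Psi$.** For a $t$-admissible family and any $T$, we have $\sum_i|P_{v_i}T-Av_i|^2\le b^2(T)$. By (10), $\sum_i|P_{v_i}T|^2\le V(T)/t$. Therefore $\sum_i|Av_i|^2\le2\Psi(T,t)$.

**Step 2: the converse inequality.** Let $M=M(t)=\lceil(2C_1t)^{2/(s-s_*)}\rceil$. Call a family *simple* if it has one element, or if it consists of at most $M$ elements of $S_M$. Define $\Phi^*(t)\le\Phi(t)$ by restricting the supremum to simple families. We prove that
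$$\Psi(t)\le66\,\Phi^*(t).\tag{12}$$

Equip $E=\{v\in S_M:\int v=0\}$ with the norm $\|\cdot\|_s$. Define $b_E(T)$ like $b(T)$, with $B_0\cap E$ in place of $B_0$. For $v\in B_0$, let
$$\bar v=(v-\Pi_Mv)-f_*\int(v-\Pi_Mv).$$
By Lemma 2.1, $\|\bar v\|_{\mathbb L^1}\le1/t$ and $\|\bar v\|_s\le2$. Moreover $v-\bar v\in E$ and $\|v-\bar v\|_s\le3$. By Lemma 2.2 and (3), the single function $\bar v/2$ is $t$-admissible. Using (10), we obtain
$$b(T)\le3b_E(T)+2\sqrt{V(T)/t}+2\sqrt{\Phi^*(t)}.$$
Hence $\Psi(t)\le27\Psi_E+12\Phi^*(t)$, where $\Psi_E$ is the infimum of $b_E^2(T)+V(T)/t$ over bounded $T$. It remains to show that $\Psi_E\le2\Phi^*(t)$.

Let $\Gamma$ be a positive semidefinite operator on $E$ with trace at most one. It can be written $\Gamma=\sum_{i\le M}v_i\otimes v_i$ with $\sum_i\|v_i\|_s^2\le1$. For $F\in B_+$ and bounded $T$, put
$$\mathcal L(T;\Gamma,F)=\sum_i|P_{v_i}T-Av_i|^2+P_F|T|^2/t.$$
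This does not depend on the decomposition of $\Gamma$, and its supremum over $(\Gamma,F)$ is $b_E^2(T)+V(T)/t$. It is convex in $T$ and affine in $(\Gamma,F)$. By Lemma 2.1, it is continuous in $(\Gamma,F)$ when $B_+$ carries the weak topology of $W^s$, for which $B_+$ is compact. Theorem A.1 therefore provides $(\Gamma,F)$ such that $\mathcal L(T;\Gamma,F)\ge\Psi_E$ for every bounded $T$.

Let $G$ be the envelope of the corresponding $v_i$'s, and $F'=(F+G)/2\in B_+$. Rotate the family so that the functions $\xi_i=dP_{v_i}/dP_{F'}$ are orthogonal in $\mathbb L^2(P_{F'})$. This leaves $\Gamma$ unchanged, and $|\xi_i|\le2$. With $\nu_i=P_{F'}\xi_i^2$, choose
$$T=\sum_{i:\,t\nu_i>1}\frac{\xi_i}{\nu_i}Av_i.$$
Then $P_{v_i}T=Av_i\mathbf 1_{t\nu_i>1}$, and $P_F|T|^2\le2\sum_{t\nu_i>1}|Av_i|^2/\nu_i$. Thus
$$\Psi_E\le2\sum_i\frac{|Av_i|^2}{\max(1,t\nu_i)}.$$
The functions $v_i/\sqrt{\max(1,t\nu_i)}$ form a simple family, which is $t$-admissible with $F'$. This proves (12) and assertion 1.

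**Step 3: assertion 2.** The upper bound follows from (5). By Lemma 2.2 and (11), $\beta B_0\subset\mathcal F-\mathcal F$. Given a family which is $n$-admissible with $F$, apply Lemma 7.2 to $(\beta v_i)$, with $\alpha_i=\|v_i\|_s$ and $f=f_F$. By (3), we can take $a=1$. Hence $\beta^2\Phi(n)\le9R_n^{\rm lin}$.

**Step 4: assertion 3.** Let $t=n/\log n$, and let $(v_i)_{i\le d}$ be a nonzero simple family which is $t$-admissible with $F$. Rotate it so that the $Av_i$'s are orthogonal, and let $G\in B_+$ be its envelope. For independent uniform signs $\varepsilon_i$, put $v_\varepsilon=\sum_i\varepsilon_iv_i$. We claim that, with probability at least $15/16$,
$$|v_\varepsilon|\le\Big(1+\sqrt{2\log(160M^3)}\Big)G\quad\text{a.e.}\tag{13}$$

This is obvious for $d=1$. Otherwise $d\le M$ and $v_i=q_i\psi_0$, where the $q_i$'s are polynomials of degree less than $M$. Put $Q=\sum_iq_i^2$. Consider the polynomials $q_i$ and $M^2q_i^2-k^2Q$, for $i\le d$ and $1\le k\le M$. The real zeros of those which are not identically zero cut the line into at most $5M^3$ open intervals.

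On each interval, $Q>0$ and each $u_i=q_i/\sqrt Q$ varies by at most $1/M$. So $\sum_i\varepsilon_iu_i$ varies by at most 1. Since $\sum_iu_i^2=1$, Hoeffding's inequality gives $\mathbb P(|\sum_i\varepsilon_iu_i(x)|>y)\le2e^{-y^2/2}$ at any fixed point $x$. A union bound over one point in each interval proves the claim.

Since $M$ is bounded by a power of $n$, we can choose $\ell=C\sqrt{\log n}$ larger than both $2\sqrt{\log n}$ and the factor in (13). By Markov's inequality, $\|v_\varepsilon\|_s\le4$ with probability at least $15/16$. By (11), for at least $7/8$ of the sign vectors,
$$f_\varepsilon=f_{F+G}+\beta v_\varepsilon/\ell\quad\text{belongs to }\mathcal F\text{ and satisfies }f_\varepsilon\ge\beta F.$$
If two such vectors differ only in coordinate $i$, then (3) gives
$$\chi^2_{f_\varepsilon}(f_{\varepsilon'}-f_\varepsilon)\le\frac{4\beta}{\ell^2}\chi_F^2(v_i)\le\frac1n.$$
Lemma A.1 yields $R_n\ge\beta^2\Phi^*(t)/(15\ell^2)$, and (12) gives assertion 3. The final statement of the theorem follows because $\Psi$ is nonincreasing. $\square$

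### 7.4. Proof of Theorem 3.2

Fix $l\ge1$. The sets $\{T:\Psi_s(T,t)\le2^{-l}\}$, $s\in\mathcal S_l$, are nonempty, convex and nested. They are bounded in the Hilbert space $\mathbb L^2(P_{f_*};\mathbb L^2)$, because $f_*\in B_+$.

They are also closed. Indeed, a convergent sequence has a subsequence converging a.e. for $P_{f_*}$, which dominates every $P_F$. Fatou's lemma applies to $V$. The integrals $P_vT$ converge by uniform integrability, since the sequence is bounded in $\mathbb L^2(P_G;\mathbb L^2)$, where $G$ is the envelope of $v$. By weak compactness, the sets have a common point $T_l$.

Let $l_*$ be the largest level with $s\in\mathcal S_{l_*}$. Then $2^{-l_*}\le2\Psi_s(t)+1/n$. The block size is at least $t/34$. By (5), for $l\le l_*$, each block estimator has risk at most $34L^22^{-l}\le\rho_l^2/4$. It is therefore within $\rho_l$ of $f$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the block estimators have this property, except with probability $e^{-k/8}\le n^{-2}$. In that case, the ball defining $\hat f_l$ has radius at most $2\rho_l$ and contains one of them, so $\|\hat f_l-f\|\le3\rho_l$. If this holds for all $l\le l_*$, then $\hat l\ge l_*$ and $\|\tilde f-f\|\le9\rho_{l_*}$. Thus
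$$\mathbb E\|\tilde f-f\|^2\le81\rho_{l_*}^2+4L^2(l_*+1)n^{-2},$$
which gives the first bound. The second follows from assertion 3 of Theorem 3.1 and from $R_n\ge c/n$, a consequence of (18) below. $\square$

### 7.5. A family of kernels

Given countably many functions $g_k$ with $|g_k|\le1/2$ and positive weights $\pi_k$ with sum one, define $Y=(\kappa,\xi)$ by
$$\mathbb P(\kappa=k,\ \xi=\pm1\mid X=x)=\pi_k(1\pm g_k(x))/2.$$
The variable $\xi\mathbf 1_{\kappa=k}/\pi_k$ has mean $\int g_kf$ and second moment $1/\pi_k$, and it is bounded by $1/\pi_k$. If $\int v=0$, a direct computation gives $\chi_{f_*}^2(v)\le\frac43\sum_k\pi_k(\int g_kv)^2$.

We use two groups of functions. Let $\mathcal Q$ be a linear map such that $\sup_{f\in\mathcal F}\|\mathcal Qf\|_s\le C$ and $a_j(\mathcal Qv)=\int\tilde g_jv$, with $|\tilde g_j|\le C$. The first group consists of the $\tilde g_j/(2C)$, with weights proportional to $(j+1)^{-2}$ and summing to $1/2$. The second group $(g_k',\pi_k')$, also of total weight $1/2$, will be specified in each case.

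Estimating the first $m$ coefficients of $\mathcal Qf$ by empirical means gives a risk at most $C(m^{-s}+m^3/n)$. So there is an estimator $\hat Q$ with
$$\sup_{f\in\mathcal F}\mathbb E\|\hat Q-\mathcal Qf\|^2\le Cn^{-s/(s+3)}.\tag{14}$$
Moreover, when $\int v=0$,
$$\chi_{f_*}^2(v)\le C\|\mathcal Qv\|^2+\frac43\sum_k\pi_k'\Big(\int g_k'v\Big)^2.\tag{15}$$

### 7.6. Proof of Proposition 4.1

**Lemma 7.3.** *Let $N$ be even and large, and $d=\lceil\log^2N\rceil$. There are $N$ vectors $u_i\in\mathbb R^d$, with $\sum_iu_i=0$ and $N^{-1}\sum_iu_iu_i^\top={\rm Id}$, which have the following property. Whenever $N^{-1}\sum_i|y_i|\le L$, the set*
$$Z(y)=\{z\in\mathbb R^d:|z|\le L,\ y_i+\langle u_i,z\rangle\ge0\text{ for all }i\}$$
*is covered by at most $\sqrt N$ balls with centres in $Z(y)$ and radius $CL/\sqrt{\log N}$, where $C$ is numerical.*

*Proof.* By homogeneity, take $L=1$. Let the $N$ vectors $w_i$ consist of $N/2$ independent standard Gaussian vectors and their opposites. The matrix $\Omega=N^{-1}\sum_iw_iw_i^\top$ satisfies $\mathbb E\|\Omega-{\rm Id}\|_{\rm HS}^2\le Cd^2/N$. With probability tending to one, its eigenvalues lie in $[1/2,2]$, and then $|w_i|\le\sqrt{2N}$.

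Fix a $1/N$-net of the ball of radius 2, with at most $(5N)^d$ points. Put $k=\lceil\sqrt N\rceil$ and $\rho=C_2/\sqrt{\log N}$. For net points $z_1,\dots,z_k$ at mutual distances at least $\rho$, consider
$$\frac1N\sum_i\max_{j\le k}\langle-w_i,z_j\rangle.$$
By Sudakov's inequality, its mean is at least 4 if $C_2$ is large. It is a $\sqrt{8/N}$-Lipschitz function of the independent Gaussian vectors, so it is smaller than 3 with probability at most $e^{-N/16}$. There are at most $(5N)^{dk}=e^{o(N)}$ such tuples. We can thus fix a realization for which the eigenvalue bounds hold and all these averages are at least 3. Put $u_i=\Omega^{-1/2}w_i$.

Suppose that $Z(y)$ contains $k$ points at mutual distances larger than $3\rho$. Apply $\Omega^{-1/2}$ to them and take the nearest net points $z_j$. These are $\rho$-separated, and $\langle-w_i,z_j\rangle\le y_i+1$ for all $i,j$. The corresponding average is at most 2, a contradiction. A maximal $3\rho$-separated subset of $Z(y)$ gives the cover. $\square$

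**The kernel.** Let $N$ be the smallest even integer such that $N^{\sigma+2}\ge n^{s/(s+3)}$. Index the vectors of the lemma by $N\le i<2N$, and note that $|u_i|\le\sqrt N$. With $\tau=N^{-(\sigma+1)/2}$, define
$$q_i(v)=\frac1\tau\int_i^{i+1}v,\qquad\zeta(v)=\frac1N\sum_iq_i(v)u_i,\qquad Jz=\tau\sum_i\langle u_i,z\rangle\theta(\cdot-i).$$
Then $\int Jz=0$, $q_i(Jz)=\langle u_i,z\rangle$, $\zeta(Jz)=z$ and $\|Jz\|^2=\|\theta\|^2N^{-\sigma}|z|^2$. By Lemma 7.1,
$$\|Jz\|_s\le C|z|,\qquad|\zeta(v)|^2\le\frac1N\sum_iq_i^2(v)\le C\|v\|_s^2.\tag{16}$$
Take $\mathcal Qv=v-J\zeta(v)$, so that $\mathcal QJ=0$. The conditions of Section 7.5 hold by (16), and because
$$\tilde g_j=\psi_j-\frac1{N\tau}\sum_ia_j(Ju_i)\mathbf 1_{[i,i+1)}$$
is bounded by $\sqrt2+\|\theta\|$. For $k\le d$, take $\pi_k'=1/(2d)$, and define $g_k'$ by $\int g_k'v=d\,n^{-1/2}\zeta_k(v)$. Then $|g_k'|\le d\,n^{-1/2}N^{\sigma/2}$, which is at most $1/2$ for large $n$.

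**Linear estimators.** By (15), $\chi_{f_*}^2(Jz)\le d|z|^2/n$. Let $(\mathbf e_k)$ be the canonical basis of $\mathbb R^d$. For small $c$, the family $(cJ\mathbf e_k/\sqrt d)_{k\le d}$ is $n$-admissible. Theorem 3.1 gives $R_n^{\rm lin}\ge cN^{-\sigma}$.

**A nonlinear estimator.** Compute $\hat Q$ from the first half of the sample, and put $y_i=\lceil q_i(\hat Q)\rceil+1$. By (14), the event $\|\hat Q-\mathcal Qf\|\le\tau$ has probability at least $1-C/N$. On this event,
$$y_i+\langle u_i,\zeta(f)\rangle\ge q_i(\mathcal Qf)+\langle u_i,\zeta(f)\rangle=q_i(f)\ge0.$$
By (16), there is thus a constant $L=L(s,D)$ such that $|\zeta(f)|\le L$ and, on this event, $N^{-1}\sum_i|y_i|\le L$ and $\zeta(f)\in Z(y)$.

From the second half of the sample and the second group of functions, form the unbiased empirical estimator $\hat\zeta$ of $\zeta(f)$. For a unit vector $u$, the variable $\langle u,\hat\zeta-\zeta(f)\rangle$ is a sum of independent centred terms bounded by $C/\sqrt n$, with total variance at most $C/d$.

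Let $\tilde\zeta$ be the centre of the cover of $Z(y)$ nearest to $\hat\zeta$. Set $\tilde\zeta=0$ if $Z(y)$ is empty or $N^{-1}\sum_i|y_i|>L$. On the event above, some centre $z^\circ$ is within $\rho'=CL/\sqrt{\log N}$ of $\zeta(f)$. Let $\Xi$ be the maximum of $|\langle u,\hat\zeta-\zeta(f)\rangle|$ over the unit vectors $u$ pointing from $z^\circ$ to the other centres. The inequality $|\hat\zeta-\tilde\zeta|\le|\hat\zeta-z^\circ|$ gives
$$|\tilde\zeta-\zeta(f)|^2\le\rho'^2+2\Xi\big(|\tilde\zeta-\zeta(f)|+\rho'\big),$$
so that $|\tilde\zeta-\zeta(f)|\le\rho'+2\Xi$. Conditionally on the first half, Bernstein's inequality and a union bound give
$$\mathbb E\,\Xi^2\le C\Big(\frac{\log N}d+\frac{\log^2N}n\Big)\le\frac C{\log N}.$$
Off the event, $|\tilde\zeta-\zeta(f)|\le2L$. Therefore $\hat Q+J\tilde\zeta$ has risk at most $CN^{-\sigma}/\log N$. Since $\log N\asymp\log n$, the proof is complete. $\square$

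### 7.7. Proof of Proposition 4.2

**The kernel.** Choose a smooth $w_0$ supported in $[1,3]$ with $\sum_{j\in\mathbb Z}w_0^2(\cdot+j)=1$. Put $w=(w_0-w_0(\cdot-2))/\sqrt2$ and $e_k(x)=\sqrt2w(x)\cos(2\pi kx)$, $k\ge3$. The periodizations of $w^2$ and $w$ equal 1 and 0. So the $e_k$'s are orthonormal and have zero integrals. They are uniformly bounded and supported in $[1,5]$, and $\|e_k\|_s\le Ck^s$ by (7). Take
$$\mathcal Qv=v-\sum_{k\ge3}k^{-s}p_k(v)e_k,\qquad\tilde g_j=\psi_j-\sum_{k\ge3}k^{-s}a_j(e_k)\mathbf 1_{\Delta_k}.$$
Since $\sum_kp_k(f)\le1$, the conditions of Section 7.5 hold. For $k\ge3$, take $g_k'=\frac12\mathbf 1_{\Delta_k}$ and $\pi_k'$ proportional to $k^{-a}$, where $a=2s+6$.

**A nonlinear estimator.** Let $m=\lfloor(n/\log n)^{1/a}\rfloor$, and let $\hat p_k$ be the unbiased empirical estimator of $p_k=p_k(f)$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
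$$|\hat p_k-p_k|\le\tau_k:=C\sqrt{k^a\log n/n}\qquad\text{for }3\le k\le m.$$
Put $\tilde p_k=\min\{1,(\hat p_k-\tau_k)_+\}$ for $k\le m$, and $\tilde p_k=0$ for $k>m$. On this event, $|\tilde p_k-p_k|\le\min(p_k,2\tau_k)$ for $k\le m$. As $a/2\ge2s$,
$$\sum_kk^{-2s}(\tilde p_k-p_k)^2\le2\max_{k\le m}k^{-2s}\tau_k+m^{-2s}\le Cm^{-2s}.$$
Off the event, the sum is at most $m+1$. With (14), the estimator $\hat Q+\sum_kk^{-s}\tilde p_ke_k$ has the announced risk.

**Linear estimators.** By (9), and since $f_*$ is bounded below on $[1,5]$, the functions
$$f_k=(1-c)f_*+c(\theta_k+k^{-s}e_k),\qquad k\ge3,$$
belong to $\mathcal F$ for small $c$. Now let $m=\lceil n^{1/(a+1)}\rceil$, and $\delta_k=f_{2k}-f_{2k+1}$ for $m\le k<2m$. Then $\mathcal Q\delta_k=c(\theta_{2k}-\theta_{2k+1})$. By (9) and (15),
$$\chi_{f_*}^2\Big(\sum_ku_k\frac{\delta_k}{\sqrt m}\Big)\le\frac Cm(4^{-m}+m^{-a})|u|^2\le\frac Cn|u|^2.$$
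Since $\|\delta_k\|^2\ge c'm^{-2s}$, Lemma 7.2 gives $R_n^{\rm lin}\ge c''m^{-2s}$. $\square$

### 7.8. Proof of Theorem 4.1

For $s>s_*$, combine Theorem 3.1 with Proposition 4.1. Bounded values of $n$ are covered by $\varrho_n\ge1$. For any $s$, a constant estimator is linear, so $R_n^{\rm lin}\le{\rm diam}^2(A\mathcal F)$. Then (18) gives $\varrho_n\le240n$.

It remains to prove that $\varrho_n\ge cn$ for $s\le s_*$. We use graphs of polynomials over a finite field, as DeVore (2007) does in compressed sensing. Take a prime $q\ge n^5$, and list as $Q_1,\dots,Q_{q^3}$ the polynomials of degree at most 2 over $\mathbb F_q$. If $X\in\Delta_k$ with $1\le k\le q^3$, call $Q_k$ the label of $X$, and let $Y=(\xi,Q_k(\xi))$ with $\xi$ uniform on $\mathbb F_q$. Otherwise let $Y$ be a fixed extra symbol. Put $Af=(p_k(f))_{1\le k\le q^3}$.

**Linear estimators.** The $q^2+1$ values of $T$, together with $Af_*$, span a space $\mathcal V$ of dimension at most $q^2+2$. This space contains every value of the estimator. By (9), $f_k=(1-c)f_*+c\theta_k\in\mathcal F$ for small $c$, and $Af_k=(1-c)Af_*+c\,\mathbf e_k$. The average over $k$ of ${\rm dist}^2(Af_k,\mathcal V)$ equals $c^2(1-\dim\mathcal V/q^3)$. Hence $R_n^{\rm lin}\ge c^2/2$.

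**A nonlinear estimator.** Let $N_k$ be the number of observations on the graph of $Q_k$, and $N_k^*\le N_k$ the number of $X_i$'s in $\Delta_k$. Two distinct polynomials of our list agree at no more than two points. Therefore, except with probability $(n^2+2n^4)/q\le3/n$, the following holds: the observed abscissae are distinct, and an observed point lies on the polynomial interpolating three other observed points only if that polynomial is its own label.

On this event, $N_k\ge4$ implies $N_k=N_k^*$. So $\hat p_k=N_k\mathbf 1_{N_k\ge4}/n$ satisfies
$$\sum_k\Big(\hat p_k-\frac{N_k^*}n\Big)^2=\sum_k\Big(\frac{N_k^*}n\Big)^2\mathbf 1_{N_k^*\le3}\le\frac3n.$$
Also $\mathbb E\sum_k(N_k^*/n-p_k(f))^2\le1/n$. The projection of $(\hat p_k)$ on the unit ball thus has risk at most $2(3/n+1/n)+4\cdot3/n=20/n$. $\square$

### 7.9. Proof of Theorem 5.1

Here constants may also depend on $r$ and $\lambda$.

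**Upper bound.** For $v\in\bigcup_mS_m$ and $x>0$, we have $\mathbb E[(yv)'(xU_1)]=v(x)$. Integration by parts gives $\mathbb E[((1-\partial/\lambda)^rv)(x+\Sigma_1)]=v(x)$. So $\hat f_m$ is unbiased for $\Pi_mf$, and its risk is at most
$$Dm^{-s}+\frac1n\,\mathbb E\sum_{j<m}(\mathcal D\varphi_j)^2(Y_1).$$

Let $v\in S_m$ with $\|v\|=1$, and $y_q=(1+\partial)^qv$. From $(1+\partial)\varphi_j=-2\sum_{k<j}\varphi_k$, we get $\|y_q\|\le(2m)^q$. The $q$-th derivative of $L_j$ is, up to sign, the generalized Laguerre polynomial of degree $j-q$ and index $q$. The orthogonality of these polynomials gives
$$\int_0^\infty x^qy_q^2(x)dx=2^q\sum_{j\ge q}\frac{j!}{(j-q)!}a_j^2(v)\le(2m)^q.$$
Put $\omega(x)=\min(m,\sqrt{m/x})$. For $x\le m$ we have $\omega(x)\ge1$, so these two bounds imply $\|v^{(q)}\|_{\mathbb L^2(x,\infty)}\le C_q\omega^q(x)$. Using $g^2(y)\le2\int_y^\infty|gg'|$, we obtain
$$\sup_{y\ge x}|v^{(q)}(y)|^2\le C_q\,\omega^{2q+1}(x),\qquad0<x\le m.\tag{17}$$

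In both models, $\mathcal Dv$ is a linear combination of the $v^{(q)}$ and $xv^{(q+1)}$, $q\le r$. For $x\le m$, (17) gives
$$(\mathcal Dv)^2(x)\le C(x^2\omega^{2r+3}+\omega^{2r+1})(x)\le Cm^2\omega^{2r-1}(x).$$
For $x>m$, write $xv^{(q+1)}=(xv')^{(q)}-qv^{(q)}$. The identity $2(x\varphi_j)'=-j\varphi_{j-1}+\varphi_j+(j+1)\varphi_{j+1}$ shows that $xv'\in S_{m+1}$ and $\|xv'\|\le Cm$. Applying (17) at the point $m$ to $v$ and to $xv'$, we get $(\mathcal Dv)^2(x)\le Cm^2$. Taking the supremum over $v$,
$$\sum_{j<m}(\mathcal D\varphi_j)^2(x)\le Cm^2\big(1+\omega^{2r-1}(x)\big),\qquad x>0.$$

In model (a), $Y_1\ge\Sigma_1$ and $\mathbb E\,\Sigma_1^{1/2-r}<\infty$. In model (b) with $r=1$, $Y_1\ge\Sigma_1U_1$ and $\mathbb E(\Sigma_1U_1)^{-1/2}<\infty$. In both cases, $\mathbb E\,\omega^{2r-1}(Y_1)\le Cm^{r-1/2}$. In model (b) with $r\ge2$, the density of $Y_1$ is bounded by $\mathbb E\,\Sigma_1^{-1}<\infty$, and $\int_0^\infty\omega^{2r-1}\le Cm^{2r-2}$. So the risk is always at most $Dm^{-s}+Cm^\gamma/n$.

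**Lower bound.** For $w\in C_c^\infty(0,\infty)$, put
$$\mathcal D^*w=-x\partial(1+\partial/\lambda)^rw\ \text{ in (a)},\qquad\mathcal D^*w=(1+\partial/\lambda)^r(-xw')\ \text{ in (b)}.$$
Adding $\Sigma_1$ inverts $(1+\partial/\lambda)^r$, and multiplying by $U_1$ sends a function $g$ to $\int_y^\infty g(x)dx/x$. Hence $P_{\mathcal D^*w}$ has Lebesgue density $w$, and $\int\mathcal D^*w=\int w$. The density of $P_{f_*}$ is bounded below on $[1,2]$ in both models, and on $(0,2]$ in model (b). Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$.

Let $k=\lceil n^{1/(2s+2r+3)}\rceil$ and $\eta=ck^{-(s+r+1)}$. For $k\le i<2k$, put $v_i=\mathcal D^*[\eta\phi(k\cdot-i)]$. These functions have disjoint supports in $[1,2]$ and are bounded by $Cck^{-s}$. For large $k$, $\sum_i\|v_i\|^2\asymp c^2k^{-2s}$. By (7) with $\mu=k^2$, $\|\sum_i\varepsilon_iv_i\|_s\le Cc$ for all signs.

For small $c$, the functions $f_*+\sum_i\varepsilon_iv_i$ therefore belong to $\mathcal F$ and exceed $f_*/2$. The $\chi^2$-divergence between neighbours is at most $C\eta^2/k\le1/n$. Lemma A.1 gives $R_n\ge c'n^{-2s/(2s+2r+3)}$ in both models.

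Finally, consider model (b) with $r\ge2$. Let $m=\lceil n^{1/(s+2r)}\rceil$, $\eta=cm^{(1-s)/2-r}$ and $v=\mathcal D^*[\eta\phi(m\cdot)]$. Then $v=\eta m^r\phi_m(m\cdot)$, where $\phi_m=(1/m+\partial/\lambda)^r(-x\phi')$ converges, with all its derivatives, to a nonzero function. Choose $\bar\phi\in C_c^\infty(0,1)$ with $\bar\phi\ge|\phi_m|$ for all $m$, and put $G=\eta m^r\bar\phi(m\cdot)$.

By (7) with $\mu=m$, $\|G\|_s+\|v\|_s\le Cc$. For small $c$, we have $\int G\le1/2$, and both $f_0=G+(1-\int G)f_*$ and $f_0+v$ belong to $\mathcal F$. Moreover $\chi_{f_0}^2(v)\le C\eta^2/m\le1/n$ and $\|v\|^2\asymp c^2m^{-s}$. Lemma A.1 with $d=1$ gives $R_n\ge c'n^{-s/(s+2r)}$. $\square$

## References

[1] Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **10**, 3114-3152. Correction (2017): **11**, 4845-4850.

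[2] Bongioanni, B. and Torrea, J.L. (2006). Sobolev spaces associated to the harmonic oscillator. *Proc. Indian Acad. Sci. Math. Sci.* **116**, 337-360.

[3] Bongioanni, B. and Torrea, J.L. (2009). What is a Sobolev space for the Laguerre function systems? *Studia Math.* **192**, 147-172.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[5] Comte, F. and Genon-Catalot, V. (2017). Laguerre basis for inverse problems related to nonnegative random variables. Preprint.

[6] Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273-296.

[7] DeVore, R.A. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity* **23**, 918-925.

[8] Donoho, D.L. and Johnstone, I.M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277-303.

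[9] Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19**, 633-701.

[10] Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416-1437.

[11] Efromovich, S. and Pinsker, M.S. (1982). Estimation of square-integrable probability density of a random variable. *Probl. Inf. Transm.* **18**, 175-189.

[12] Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42-47.

[13] Johnstone, I.M. and Silverman, B.W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18**, 251-280.

[14] Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278-2300.

[15] Juditsky, A. and Nemirovski, A. (2018a). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46**, 1603-1629.

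[16] Juditsky, A. and Nemirovski, A. (2018b). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* **1**, 171-225.

[17] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

[18] Mabon, G. (2017). Adaptive deconvolution on the non-negative real line. *Scand. J. Stat.* **44**, 707-740.

[19] Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[20] Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**, 120-133.

[21] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[22] Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions.* Princeton University Press.

[23] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

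## Appendix A. Minimax theorem and Assouad's lemma

**Theorem A.1** (Fan (1953)). *Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and $\mathcal T$ a convex set. Let $\mathcal L:\mathcal T\times\mathcal X\to\mathbb R$ be convex in its first argument, and concave and continuous in its second. Then $\inf_T\max_x\mathcal L(T,x)=\max_x\inf_T\mathcal L(T,x)$.*

We use Assouad's lemma on a large subset of the cube.

**Lemma A.1.** *Let $f_\varepsilon=g+\sum_{i\le d}\varepsilon_iv_i$, with the $Av_i$'s orthogonal. Let $\mathcal E$ contain at least $7/8$ of the sign vectors, with $f_\varepsilon\in\mathcal F$ for $\varepsilon\in\mathcal E$. Suppose that, for any two elements of $\mathcal E$ differing in one coordinate, one of the two $\chi^2$-divergences between the corresponding laws $P_{f_\varepsilon}$ is at most $1/n$. Then $R_n\ge\frac1{15}\sum_i|Av_i|^2$.*

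*Proof.* Let $\hat\varepsilon_i$ be the sign of $\langle\hat A-Ag,Av_i\rangle$. Then $|\hat A-Af_\varepsilon|^2\ge\sum_i|Av_i|^2\mathbf 1_{\hat\varepsilon_i\ne\varepsilon_i}$. In each direction $i$, at least $\frac38 2^d$ edges of the cube have both ends in $\mathcal E$. Along such an edge, one of the Kullback-Leibler divergences between the laws of the sample is at most 1. So the two error probabilities sum to at least $1/(2e)$ (Tsybakov (2009), Lemma 2.6). Sum the risks over $\mathcal E$ and divide by $2^d$. $\square$

For $f,f'\in\mathcal F$, apply this with $d=1$ to the two points $\bar f=(f+f')/2$ and $\bar f+(f-f')/(2\sqrt n)$. Their difference is bounded by $\bar f/\sqrt n$, so the divergence condition holds. Hence, for every kernel,
$$R_n\ge\frac{{\rm diam}^2(A\mathcal F)}{240\,n}.\tag{18}$$

## Appendix B. Gaussian and Bernstein inequalities

These results can be found in Boucheron *et al.* (2013). Let $w$ be a standard Gaussian vector.

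- If $z_1,\dots,z_k$ are at mutual distances at least $\rho$, then $\mathbb E\max_j\langle w,z_j\rangle\ge c\rho\sqrt{\log k}$, with $c$ numerical (Sudakov).
- If $g$ is $a$-Lipschitz, then $\mathbb P(g(w)\le\mathbb Eg(w)-x)\le e^{-x^2/(2a^2)}$ for $x>0$.
- If $S$ is a sum of independent centred variables bounded by $a$, with total variance at most $\nu$, then $\mathbb P(|S|\ge\sqrt{2\nu x}+ax/3)\le2e^{-x}$ for $x>0$ (Bernstein).
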